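\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Half a Derivative beyond the Hilbert Space:\\
Uniform Kernel Estimators for Arbitrary Designs\\ in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how smooth a regression function on $[0,1]^d$, $d\ge3$, has to be if kernel ridge regression with a preselected kernel is to converge uniformly on the support of every design measure. Arguments based on the kernel norm need the function to lie in the reproducing kernel Hilbert space, and the space of a bounded kernel contains the H\"older class $C^s$ only if $s\ge d/2$. We construct a continuous kernel for which $s>(d-1)/2$ suffices. For these functions the bias is at most a constant multiple of the standard deviation of the conditioned Gaussian field, wherever the observations are located.

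The threshold $(d-1)/2$ is exact among regular kernels. This class contains our kernel and all continuous, strictly positive definite kernels that are translation invariant or continuously differentiable. For every regular kernel and every deterministic sequence of regularization parameters, uniform convergence in the mean fails for some design and some function in $C^{(d-1)/2}$.

\medskip
\noindent\textbf{Keywords:} Kernel ridge regression $\cdot$ uniform consistency $\cdot$ power function $\cdot$ misspecification

\noindent\textbf{Classification:} 62G08, 62G20, 41A05, 46E22
\end{abstract}

\section{Introduction}

This paper concerns the uniform reconstruction of a function from noisy observations at random locations. The estimator is kernel ridge regression, with a kernel selected before the distribution of the locations is known.

Dommel and Pichler~\cite{DP} obtain uniform convergence of this estimator from convergence in the norm of the reproducing kernel Hilbert space $\Hk$. Their rate involves neither the dimension nor a density of the design measure, but the regression function $f_0$ has to belong to (a subspace of) $\Hk$. The dimension enters through this assumption. On $[0,1]^d$, the space of a bounded kernel contains the H\"older class $C^s$ only if $s\ge d/2$.

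We determine how far the assumption can be relaxed for $d\ge3$ if the design is to remain arbitrary. We construct a continuous kernel whose interpolants $I_Sf$ satisfy
\begin{equation}\label{eq:band}
|f(x)-I_Sf(x)|\le C\,\|f\|_{C^s}\sqrt{\hat K_S(x)}
\end{equation}
for every $s>(d-1)/2$, every finite set $S$ and every point $x$. Here, $\hat K_S$ is the conditional variance of the associated Gaussian field, and $C$ depends only on $d$ and $s$. The classical error bound for members of $\Hk$ thus extends to classes that no bounded kernel can accommodate, and uniform consistency follows for all designs. We then show that~\eqref{eq:band} fails at $s=(d-1)/2$, as does uniform consistency with deterministic regularization. This converse holds for all kernels that satisfy a mild regularity condition (Definition~\ref{def:regular}), including ours and the Gaussian, Mat\'ern and Wendland kernels.

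\medskip
Wendland~\cite[Chapter~11]{Wendland} presents the bound~\eqref{eq:band} with $\|f\|_k$ in place of $C\|f\|_{C^s}$, and Smale and Zhou~\cite{SZ} give rates in the kernel norm. Sch\"olpple and Steinwart~\cite{SS} show that containment in a reproducing kernel Hilbert space needs smoothness proportional to the dimension. Fischer and Steinwart~\cite{FS} prove uniform rates for $f_0\notin\Hk$, where $f_0$ lies in a larger Hilbert space, again of bounded functions. Other results beyond $\Hk$ restrict the design. The estimates of Narcowich, Ward and Wendland~\cite{NWW} and of Hangelbroek, Narcowich and Ward~\cite{HNW} depend on the mesh ratio of the nodes. Hou and Li~\cite{HL} obtain optimal uniform rates for all $s>0$ with wavelet kernels, provided that the design density is bounded above and away from zero. On the line, Song, Zhang and Hickernell~\cite{SZH} show that the exponential and the Brownian bridge kernel have Lebesgue constant one for all nodes. For $d\ge3$ we know of no earlier continuous kernel that covers all designs and a class $C^s$ with $s<d/2$.

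\paragraph{Outline of the paper.}
Section~\ref{sec:setting} introduces the estimator and reduces its bias to interpolation errors. Section~\ref{sec:kernel} constructs the kernel, and Section~\ref{sec:energy} contains the central estimate. Section~\ref{sec:approx} proves~\eqref{eq:band} and its failure at the threshold. Section~\ref{sec:conv} derives the statistical results, which Theorem~\ref{thm:main} summarizes. Section~\ref{sec:summary} closes with a discussion.

\section{Regularization and interpolation}\label{sec:setting}

The design space is $\X=[0,1]^d$, and $d\ge3$ throughout. The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$ with $\E Y^2<\infty$. The design measure $P$ is the law of $X$, and $f_0(x)=\E(Y\mid X=x)$. For a continuous, strictly positive definite kernel $k$ and $\lambda_n>0$, the estimator is
\begin{equation}\label{eq:estimator}
\hat f_n=\frac1n\sum_{i=1}^nk(\cdot,X_i)\,\hat w_i,\qquad
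\Big(\lambda_n+\frac1nK\Big)\hat w=(Y_1,\dots,Y_n)^\top,
\end{equation}
where $K_{ij}=k(X_i,X_j)$. We write $\bar f_n$ for the same estimator with $f_0(X_i)$ in place of $Y_i$. This is the conditional expectation of $\hat f_n$ given the locations.

Further, $k_x=k(\cdot,x)$ and $\kappa^2=\max_xk(x,x)$. The norm $\|\cdot\|_\infty$ is the supremum over $\X$, and $\|\cdot\|_{\infty,P}$ is the supremum over $\supp P$. For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm. Positive constants $c$ and $C$ may change from line to line.

\subsection{Conditioned Gaussian fields}

For a finite set $S\subset\X$ put
\[
I_Sf(x)=k(x,S)\,k(S,S)^{-1}f(S),\qquad \hat K_S(x)=k(x,x)-(I_Sk_x)(x),
\]
with $I_\emptyset=0$. These are the conditional mean and variance of the Gaussian field with covariance $k$, given its values on $S$. On $\Hk$, the operator $I_S$ is the orthogonal projection onto the span of the $k_z$, $z\in S$. The variance that accompanies~\eqref{eq:estimator} is
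\begin{equation}\label{eq:Kn}
\hat K_n(x)=k(x,x)-\mathbf k_x^\top(K+n\lambda_n)^{-1}\mathbf k_x
=\min_{c\in\R^n}\Big\|k_x-\sum_{i=1}^nc_ik_{X_i}\Big\|_k^2+n\lambda_n|c|_2^2,
\end{equation}
where $\mathbf k_x=(k(x,X_i))_{i=1}^n$. The next lemma is a version of Jacobi's identity for least squares problems, cf.~\cite{BT}.

\begin{lem}[Regularization averages interpolants]\label{lem:average}
There are probability weights $\pi_S$, $S\subset\{X_1,\dots,X_n\}$, which do not depend on $f_0$, so that $\bar f_n=\sum_S\pi_SI_Sf_0$ and $\hat K_n=\sum_S\pi_S\hat K_S$.
\end{lem}

\begin{proof}
With $y=(f_0(X_i))_i$ we have
\[
\det(K+n\lambda_n)\,\bar f_n(x)=-\det\begin{pmatrix}K+n\lambda_n&y\\ \mathbf k_x^\top&0\end{pmatrix}
=-\sum_{J\subset\{1,\dots,n\}}(n\lambda_n)^{n-\#J}\det\begin{pmatrix}K_{JJ}&y_J\\ \mathbf k_{x,J}^\top&0\end{pmatrix}.
\]
If the points $X_i$, $i\in J$, are distinct and form the set $S$, the last determinant is $-\det K_{JJ}\cdot I_Sf_0(x)$. Otherwise it vanishes, as does $\det K_{JJ}$. The same expansion gives $\det(K+n\lambda_n)=\sum_J(n\lambda_n)^{n-\#J}\det K_{JJ}$ and hence the first identity. For the second, apply the first to $k_x$ and evaluate at $x$.
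\end{proof}

\subsection{H\"older functions and regular kernels}

The Banach space $C^s$ consists of the functions on $\X$ with continuous derivatives up to order $\lfloor s\rfloor$, where those of highest order are H\"older continuous with exponent $s-\lfloor s\rfloor$ if $s\notin\Z$. Adding rescaled bumps with disjoint supports gives the following fact. If the points of a finite set $T\subset\X$ have mutual distances at least $c/r$, $r\ge1$, then all data $(y_z)_{z\in T}$ are interpolated by a smooth function $f$ with
\begin{equation}\label{eq:bumps}
\|f\|_{C^s}\le C\,r^s\max_{z\in T}|y_z|.
\end{equation}

\begin{rem}[The limit of the kernel norm, cf.~\cite{SS}]\label{rem:contain}
Suppose that $C^s\subset\Hk$ for a bounded kernel. The inclusion is continuous by the closed graph theorem. For $r^d$ grid points $x_i$, averaging over signs gives $\xi_i=\pm1$ with $\|\sum_i\xi_ik_{x_i}\|_k\le Cr^{d/2}$. The function $f$ from~\eqref{eq:bumps} with $f(x_i)=\xi_i$ then satisfies $r^d=\langle f,\sum_i\xi_ik_{x_i}\rangle_k\le Cr^{s+d/2}$. Thus $s\ge d/2$.
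\end{rem}

The lower bound needs some members of $\Hk$ that can serve as local coordinates.

\begin{defn}[Regular kernel]\label{def:regular}
A continuous, strictly positive definite kernel is \emph{regular} if for every finite $S\subset\X$ there are an interior point $x_*$ and $h_0,\dots,h_d\in\Hk$ with these properties: the functions vanish on $S$, they are continuously differentiable near $x_*$, and the vectors $(h_i(x_*),\nabla h_i(x_*))\in\R^{d+1}$ are linearly independent.
\end{defn}

\begin{prop}
A continuous, strictly positive definite kernel is regular if the functions in $\Hk\cap C^1$ interpolate all data on all finite sets. This is the case if $k$ is continuously differentiable, if $k$ is the restriction of a translation invariant kernel on $\R^d$, or if $\Hk$ contains the polynomials.
\end{prop}

\begin{proof}
Let $\mathcal F$ consist of the functions in $\Hk\cap C^1$ that vanish on $S$. Choose an interior point $x_*\notin S$ at which the space of vectors $(h,\nabla h)$, $h\in\mathcal F$, has maximal dimension $l+1$. Let $h_0,\dots,h_l$ provide a basis, with $h_0(x_*)\ne0$. By maximality they provide a basis at all nearby points. There, $\nabla(h/h_0)$ is a combination of the independent vectors $\nabla(h_i/h_0)$, $1\le i\le l$, for every $h\in\mathcal F$. If $l<d$, the implicit function theorem gives a curve on which all $h/h_0$ are constant. This contradicts the interpolation property, so $l=d$.

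In the three special cases, interpolate with the functions $k_x$, with their mollifications, or with polynomials, respectively.
\end{proof}

\section{A kernel built from staircases}\label{sec:kernel}

The kernel is a sum over nested grids, like the multiscale kernels of Opfer~\cite{Opfer}. Each cube is divided into $M^d$ children, where $M$ grows from level to level. On most of a cube, the functions of its own level and of all coarser levels are polynomials of degree at most
\[
q=\Big\lfloor\frac{d-1}2\Big\rfloor\ge1.
\]
This plateau is surrounded by a thin shell, across which the polynomial moves like a Brownian motion. The shell is suggested by the stability of Brownian kernels on the line~\cite{SZH}.

Let $\Pi$ be the space of polynomials on $\R^d$ of total degree at most $q$, with the norm of $L^2([-1,1]^d)$. We use the Hilbert spaces
\begin{align*}
\mathcal G&=H_0^d\big((-1,1)^d;\Pi\big),&\|G\|^2&=\sum_{\alpha_1+\dots+\alpha_d\le d}\int\|\partial^\alpha G(y)\|^2\,dy,\\
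\mathcal B&=\{g\in H^1([0,1];\Pi)\colon g(1)=0\},&\|g\|^2&=\int_0^1\|g'(t)\|^2\,dt.
\end{align*}
Their members are extended by zero to $\R^d$ and $[0,\infty)$, respectively. By Sobolev's embedding, both unit balls are uniformly bounded and equicontinuous.

For a smooth function $W\colon\R^d\to\R$ let $[W](y)$ be the largest absolute value of its partial derivatives of orders $1,\dots,d$ at $y$. Leibniz's rule, applied under the integral, gives a constant $C_0=C_0(d)$ with
\begin{equation}\label{eq:garding}
\langle G,WG\rangle\ge\min_{[-1,1]^d}\big(W-C_0[W]\big)\cdot\|G\|^2,\qquad G\in\mathcal G.
\end{equation}

\subsection{The coordinates}

We fix three smooth functions on $\R$:
\begin{itemize}
\item $\varsigma$ is nondecreasing, $\varsigma=0$ on $(-\infty,-1]$ and $\varsigma=1$ on $[1,\infty)$;
\item $\psi$ is nonnegative, $\psi=0$ on $(-\infty,0]$ and $\psi(t)=\exp(t)$ for $t\ge1$;
\item $\chi$ is nonincreasing, $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$.
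\end{itemize}
Let $L\ge2$ be the constant from Lemma~\ref{lem:L} below, which depends only on $d$. For $j\ge0$ put
\[
M_j=M_0+2j,\qquad N_0=1,\qquad N_{j+1}=M_jN_j,\qquad R_j=\frac{M_j}2-L(3+\log M_j),
\]
where $M_0$ is odd and so large that $R_j\ge7$ for all $j$. Define the smooth functions
\begin{align*}
\sigma_j(y)&=l+\varsigma\Big(\frac{y-M_jl-M_j/2}L\Big),&&M_jl\le y\le M_j(l+1),\ l\in\Z,\\
\theta_j(y)&=\frac1{M_j}\sum_{l=1}^d\psi\Big(\frac{|y_l|-R_j}L\Big),&&y\in\R^d.
\end{align*}
The staircase $\sigma_j$ acts on vectors coordinate by coordinate. It equals $\nu\in\Z^d$ for $|y-M_j\nu|\le M_j/2-L$, and $|\sigma_j(M_jy)-y|\le1$ for all $y$. The function $\theta_j$ parametrizes the shell:
\begin{equation}\label{eq:theta}
\theta_j(y)=0\ \text{ if }|y|\le R_j,\qquad \theta_j(y)>1\ \text{ if }|y|\ge M_j/2-2L.
\end{equation}

\begin{lem}\label{lem:L}
If $L$ is large enough, depending only on $d$, the following holds for all $j$.
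\begin{enumerate}
\item[(i)] $0\le\sigma_j'\le1/2$, and $[W\circ\sigma_j]\le[W]\circ\sigma_j$ for every smooth $W$.
\item[(ii)] Let $0<\beta<1$, $1/M_j\le b\le1$ and $w(t)=(1+t/b)^{-\beta}$. Then $W=(\chi w)\circ\theta_j$ satisfies $W-C_0[W]\ge-2b^\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
The derivatives of $\sigma_j$ of orders $1,\dots,d$ are bounded by $C/L$, so (i) follows from the chain rule.

For $1\le l\le d$ we have $|\psi^{(l)}|\le C(1+\psi)$, and thus $[\theta_j]\le C(b+\theta_j)/L$. Further, $|(\chi w)^{(l)}(t)|\le Cw(t)(b+t)^{-l}$ for $t\ge0$. The chain rule gives $[W]\le Cw(\theta_j)/L$, with $C$ depending only on $d$. For $L\ge C_0C$ it follows that
\[
W-C_0[W]\ge\big(\chi(\theta_j)-1\big)w(\theta_j)\ge-w(1/2)\ge-2b^\beta.\qedhere
\]
\end{proof}

The coordinate of level $j$ is
\[
\tau_j(x)=\lim_{i\to\infty}\sigma_j\circ\dots\circ\sigma_{i-1}(N_ix),\qquad x\in\R^d.
\]
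Consecutive terms differ by at most $2^{j-i}$, so the limit is uniform. In each coordinate, $\tau_j$ is continuous and nondecreasing, and
\begin{equation}\label{eq:tau}
\tau_j=\sigma_j\circ\tau_{j+1},\qquad\tau_j(\nu/N_j)=\nu\quad(\nu\in\Z^d),\qquad|\tau_j(x)-N_jx|\le1.
\end{equation}

The cubes $Q_{j,\nu}=N_j^{-1}\big(\nu+[-\frac12,\frac12)^d\big)$ are nested, as $M_j$ is odd. The \emph{children} of $Q_{j,\nu}$ are the cubes $Q_{j+1,M_j\nu+\eta}$ with $\eta\in\Z^d$ and $|\eta|<M_j/2$. The shell coordinate of $Q_{j,\nu}$ is
\[
t_{j,\nu}(x)=\theta_j\big(\tau_{j+1}(x)-M_j\nu\big).
\]
By~\eqref{eq:theta} and~\eqref{eq:tau},
\begin{equation}\label{eq:plateau}
t_{j,\nu}(x)<1\quad\text{implies}\quad\tau_j(x)=\nu\ \text{ and }\ x\in Q_{j,\nu}.
\end{equation}

\subsection{The kernel}

A pair $(G,g)\in\mathcal G\oplus\mathcal B$ defines the function
\[
\Psi_{j,\nu}(G,g)(x)=\Big(G\big(\tau_j(x)-\nu\big)+g\big(t_{j,\nu}(x)\big)\Big)(N_jx-\nu).
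\]
The large parentheses contain a polynomial, which is evaluated at $N_jx-\nu$. The function vanishes unless $|\tau_j(x)-\nu|<1$, and this implies $|N_jx-\nu|<1$ by monotonicity. It is therefore bounded by $C\|(G,g)\|$.

\begin{defn}[Staircase kernel]
Let $\mathcal U$ be the Hilbert space of square summable families $U=(U_{j,\nu})_{j\ge0,\,\nu\in\Z^d}$ of \emph{blocks} $U_{j,\nu}=(G_{j,\nu},g_{j,\nu})\in\mathcal G\oplus\mathcal B$. Define $\Psi U$ and $\Phi(x)\in\mathcal U$ by
\[
(\Psi U)(x)=\langle U,\Phi(x)\rangle=\sum_{j\ge0}2^{-j}\sum_{\nu\in\Z^d}(\Psi_{j,\nu}U_{j,\nu})(x).
\]
The \emph{staircase kernel} is $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, $x,x'\in\X$. Its space $\Hk$ consists of the restrictions of the functions $\Psi U$ to $\X$.
\end{defn}

We also fix a smooth function $\phi\ge0$ with compact support in $(-1,1)^d$ and $\sum_{\nu\in\Z^d}\phi(\cdot-\nu)=1$.

\begin{prop}\label{prop:regular}
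The staircase kernel is continuous, strictly positive definite and regular.
\end{prop}

\begin{proof}
At most $2^d$ blocks of each level contribute at any point. The series for $\Phi$ thus converges uniformly, and its terms are continuous by equicontinuity of the unit balls of $\mathcal G$ and $\mathcal B$.

The functions $\phi(\tau_j-\nu)\,p$, $p\in\Pi$, belong to $\Hk$ and vanish unless $|N_jx-\nu|<1$. For $p=1$ they form arbitrarily fine partitions of unity, so $\Hk$ interpolates all finite data and $k$ is strictly positive definite. Given $S$, choose $j$ and $\nu$ so that the box $|N_jx-\nu|\le1$ lies in $\X\setminus S$. Near its center we have $\tau_j=\nu$ and $\phi(\tau_j-\nu)=1$. The choices $p=1,x_1,\dots,x_d$ prove regularity.
\end{proof}

\section{The distribution of the conditional variance}\label{sec:energy}

In this section $k$ is the staircase kernel. Constants depend only on $d$ and on the exponents $\beta$ and $\gamma$ below.

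Fix a finite set $S\subset\X$ and $x_0\in\X$. The error functional $\mu(f)=f(x_0)-I_Sf(x_0)$ is a signed measure on $S\cup\{x_0\}$. Put $U=\int\Phi\,d\mu$ and $u=\Psi U$, so that $u=k_{x_0}-I_Sk_{x_0}$ on $\X$. Then
\begin{equation}\label{eq:U}
u=0\text{ on }S,\qquad\|U\|^2=\hat K_S(x_0),\qquad\mu(\Psi V)=\langle U,V\rangle\quad(V\in\mathcal U).
\end{equation}
The \emph{energy} of a cube is its share of the variance,
\[
e_{j,\nu}=\sum_{Q_{i,\nu'}\subset Q_{j,\nu}}\|U_{i,\nu'}\|^2.
\]
We show that a cube passes its energy on as if it had only about $M_j^{d-1}$ children.

\subsection{The energy on a plateau}

Fix a cube $Q=Q_{j,\nu}$ with $x_0\notin Q$. We abbreviate $M=M_j$, $R=R_j$, $e=e_{j,\nu}$ and $e_\eta=e_{j+1,M\nu+\eta}$, and we put
\[
e_{\rm in}=\sum_{|\eta|\le R-3}e_\eta.
\]
Split $u=u_{\le j}+u_{>j}$ according to the levels. On the set $\{t_{j,\nu}<1\}$, the coordinates $\tau_0,\dots,\tau_j$ are constant by~\eqref{eq:plateau} and~\eqref{eq:tau}, and $t_{j,\nu'}\ge1$ for $\nu'\ne\nu$. On this set we therefore have
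\begin{equation}\label{eq:coarse}
u_{\le j}(x)=2^{-j}\,p\big(t_{j,\nu}(x)\big)(N_jx-\nu),\qquad p(t)=p_*+g_{j,\nu}(t),
\end{equation}
with a fixed $p_*\in\Pi$. Note that $\int_0^1\|p'\|^2\,dt\le e$, and that $p(0)$ is the polynomial on the plateau.

The next lemma states that little energy reaches the plateau if this polynomial is small. Its proof tests $\mu$ with a weighted copy of $u$, in the manner of Agmon's estimates~\cite{Agmon}.

\begin{lem}\label{lem:inner}
Let $0<\beta<1$ and $1/M\le b\le1$. If $\|p(0)\|\le b\sqrt e$, then $e_{\rm in}\le C\,b^\beta e$.
\end{lem}

\begin{proof}
Take $w$ and $W$ from Lemma~\ref{lem:L}(ii) and put $m=\chi w$. For $i>j$ and $\nu'\in\Z^d$ let
\[
W_{i,\nu'}(y)=W\big(\sigma_{j+1}\circ\dots\circ\sigma_{i-1}(y+\nu')-M\nu\big),
\]
where the composition is the identity if $i=j+1$. By~\eqref{eq:tau}, $W_{i,\nu'}(\tau_i(x)-\nu')=m(t_{j,\nu}(x))$. Define $V$ by
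\[
V_{j,\nu}=(0,\,mp),\qquad V_{i,\nu'}=\big(W_{i,\nu'}G_{i,\nu'},\ W_{i,\nu'}(0)\,g_{i,\nu'}\big)\quad(i>j),
\]
with all other blocks zero. Lemma~\ref{lem:L}(i) bounds the derivatives of the $W_{i,\nu'}$ uniformly, so $V\in\mathcal U$. Recall that $g_{i,\nu'}$ contributes only where $\tau_i=\nu'$. Together with~\eqref{eq:coarse} this gives $\Psi V=m(t_{j,\nu})\,u$. This function vanishes on $S$, and it vanishes at $x_0\notin Q$. By~\eqref{eq:U},
\begin{equation}\label{eq:test}
0=\int_0^1\langle p',(mp)'\rangle\,dt+\sum_{i>j}\sum_{\nu'}\langle U_{i,\nu'},V_{i,\nu'}\rangle.
\end{equation}

We treat the sum first. For $|y|\le1$, the argument of $W$ in $W_{i,\nu'}(y)$ is within distance $1$ of $\tau_{j+1}(\nu'/N_i)-M\nu$, and hence within distance $2$ of $N_{j+1}\nu'/N_i-M\nu$. With~\eqref{eq:theta} there are three cases.
\begin{itemize}
\item If $Q_{i,\nu'}\not\subset Q$, then $W_{i,\nu'}=0$ on $[-1,1]^d$, and the term vanishes.
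\item If $Q_{i,\nu'}$ lies in a child with $|\eta|\le R-3$, then $W_{i,\nu'}=1$ on $[-1,1]^d$, and the term is $\|U_{i,\nu'}\|^2$.
\item Every other term is at least $-2b^\beta\|U_{i,\nu'}\|^2$, by~\eqref{eq:garding} and both parts of Lemma~\ref{lem:L}.
\end{itemize}
The sum is thus at least $e_{\rm in}-2b^\beta e$.

In the integral we have $\|p(t)\|\le2\sqrt e$. The difference $m-w$ vanishes on $[0,1/2]$, and it is bounded by $Cb^\beta$ on $[1/2,1]$, as is its derivative. Replacing $m$ by $w$ in~\eqref{eq:test} hence gives
\begin{equation}\label{eq:test2}
e_{\rm in}\le Cb^\beta e-\int_0^1\langle p',(wp)'\rangle\,dt.
\end{equation}
Put $J^2=\int_0^1w\|p'\|^2\,dt$ and $D^2=\int_0^1w\|p\|^2(b+t)^{-2}\,dt$. The derivative of $w/(b+t)$ is $-(1+\beta)w/(b+t)^2$. Integration by parts, as in the proof of Hardy's inequality, yields
\[
(1+\beta)D^2\le\frac{\|p(0)\|^2}b+2JD\le be+2JD,\qquad\text{so that}\qquad D\le\frac{2J}{1+\beta}+\sqrt{be}.
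\]
Since $w'=-\beta w/(b+t)$, we conclude that
\[
-\int_0^1\langle p',(wp)'\rangle\,dt\le-J^2+\beta JD\le-\frac{1-\beta}{1+\beta}J^2+J\sqrt{be}\le\frac{be}{1-\beta}.
\]
The assertion follows with~\eqref{eq:test2} and $b\le b^\beta$.
\end{proof}

\subsection{Passing to the children}

We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}. It states that
\[
\sup_{[-1,1]^d}|p|\le\big(4d\,2^d/\operatorname{vol}A\big)^q\sup_A|p|
\]
for $p\in\Pi$ and measurable sets $A\subset[-1,1]^d$ of positive volume. Let $D_\eta=M^{-1}\big(\eta+[-\frac32,\frac32]^d\big)$, $\eta\in\Z^d$. These cubes have bounded overlap.

\begin{lem}\label{lem:count}
For $0\ne p\in\Pi$, at most $CM^{d-1}\log M$ cubes $D_\eta\subset[-1,1]^d$ satisfy $\min_{D_\eta}|p|\le M^{-q}\|p\|$.
\end{lem}

\begin{proof}
Let $\|p\|=1$. By the Remez inequality, the set $\{|p|\le2M^{-q}\}\cap[-1,1]^d$ has volume at most $C/M$. It thus contains at most $CM^{d-1}$ of the cubes.

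On every other cube in question, the oscillation of $p$ is at least $\frac12\max_{D_\eta}|p|$, and $\max_{D_\eta}|p|>2M^{-q}$. By equivalence of norms on $\Pi$ modulo constants, $\int_{D_\eta}|\nabla p|$ is at least $cM^{1-d}$ times the oscillation. Therefore
\[
\int_{D_\eta}\frac{|\nabla p|}{|p|+M^{-q}}\ge cM^{1-d}.
\]
On a line parallel to an axis, $|p|$ has at most $2q$ monotone pieces, so the variation of $\log(|p|+M^{-q})$ inside $[-1,1]^d$ is at most $C\log M$. The same integral over $[-1,1]^d$ is hence at most $C\log M$, and the assertion follows.
\end{proof}

The Cauchy--Schwarz inequality gives the next estimate with $\gamma=d/2$. The improvement accounts for the half derivative.

\begin{prop}\label{prop:step}
Let $\gamma>(d-1)/2$. For every cube $Q$ with $x_0\notin Q$ it holds that
\[
\sum_{|\eta|<M/2}\sqrt{e_\eta}\le C\,M^\gamma\sqrt e.
\]
\end{prop}

\begin{proof}
Choose $0<\beta<1$ with $(d-1)/2+1-\beta\le\gamma$. We may assume $e>0$ and put $b=\|p(0)\|/\sqrt e$. By Cauchy--Schwarz, any $CM^{d-1}\log M$ children contribute at most $CM^\gamma\sqrt e$. This disposes of the children with $|\eta|>R-6$.

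If $b\le1/M$, Lemma~\ref{lem:inner} gives $e_{\rm in}\le CM^{-\beta}e$. The remaining children then contribute at most $M^{d/2}\sqrt{e_{\rm in}}\le CM^{(d-\beta)/2}\sqrt e$, as required.

Let $b>1/M$. Then $e_{\rm in}\le Cb^\beta e$, by Lemma~\ref{lem:inner} if $b\le1$ and trivially otherwise. Lemma~\ref{lem:count} disposes of the children with $\min_{D_\eta}|p(0)|\le M^{-q}b\sqrt e$. Consider a remaining child with $e_\eta>0$. One of its blocks in $U=\int\Phi\,d\mu$ is nonzero, so there is a point $x\in\supp\mu$ with $N_jx-\nu\in D_\eta$. As $|\eta|\le R-6$, we have $t_{j,\nu}(x)=0$. In particular $x\in Q$, so $x\in S$ and $u(x)=0$.

The blocks of levels above $j$ that contribute at $x$ belong to children $\eta'$ with $|\eta'-\eta|\le3$. Let $\bar e_\eta$ be the total energy of these children. With~\eqref{eq:coarse},
\[
2^{-j}M^{-q}b\sqrt e\le|u_{\le j}(x)|=|u_{>j}(x)|\le C\,2^{-j}\sqrt{\bar e_\eta}.
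\]
It follows that $\sqrt{e_\eta}\le\sqrt{\bar e_\eta}\le CM^q\,\bar e_\eta/(b\sqrt e)$. All the neighbors satisfy $|\eta'|\le R-3$, so the remaining children contribute at most
\[
\frac{CM^q\,e_{\rm in}}{b\sqrt e}\le CM^qb^{\beta-1}\sqrt e\le CM^{q+1-\beta}\sqrt e.
\]
The assertion follows, as $q\le(d-1)/2$.
\end{proof}

\begin{cor}\label{cor:levels}
For $\gamma>(d-1)/2$ and all $j\ge0$ it holds that $\sum_\nu\|U_{j,\nu}\|\le C^{j+1}N_j^\gamma\,\|U\|$.
\end{cor}

\begin{proof}
The sum is at most $A_j=\sum_\nu\sqrt{e_{j,\nu}}$. At most $4^d$ cubes of level $0$ carry energy, so $A_0\le2^d\|U\|$. Apply Cauchy--Schwarz to the children of the cube that contains $x_0$, and Proposition~\ref{prop:step} to all other cubes of level $j$. This gives $A_{j+1}\le CM_j^\gamma A_j+M_j^{d/2}\|U\|$, and thus
\[
N_{j+1}^{-\gamma}A_{j+1}\le CN_j^{-\gamma}A_j+M_j^{1/2}\|U\|.
\]
As $M_j$ grows linearly, $N_j^{-\gamma}A_j\le C^{j+1}\|U\|$ for a suitable constant.
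\end{proof}

\section{Approximation outside the Hilbert space}\label{sec:approx}

\subsection{The error band above the threshold}

\begin{thm}[Error band]\label{thm:band}
Let $d\ge3$, $s>(d-1)/2$, and let $k$ be the staircase kernel. There is a constant $C=C(d,s)$ so that~\eqref{eq:band} holds for all $f\in C^s$, all finite $S\subset\X$ and all $x\in\X$.
\end{thm}

\begin{proof}
We may decrease $s$ and assume $s<d/2$, so that $q<s<q+1$. Let $\|f\|_{C^s}\le1$, and let $\mu$ and $U$ be as in~\eqref{eq:U} for the point $x_0$ at which the error is taken.

For $\nu\in Z_j=\{0,\dots,N_j\}^d$ let $p_{j,\nu}$ be the Taylor polynomial of $f$ of degree $q$ at $\nu/N_j$, and put
\[
F_j=\sum_{\nu\in Z_j}\phi(\tau_j-\nu)\,p_{j,\nu}.
\]
The weights sum to one on $\X$, so $\|f-F_j\|_\infty\le CN_j^{-s}$. With $\tau_j=\sigma_j\circ\tau_{j+1}$ we find that $F_{j+1}-F_j=\sum_{\nu'\in Z_{j+1}}\Psi_{j+1,\nu'}(H_{\nu'},0)$ on $\X$, where
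\[
H_{\nu'}(y)=\phi(y)\sum_{\nu\in Z_j}\phi\big(\sigma_j(y+\nu')-\nu\big)\,(p_{j+1,\nu'}-p_{j,\nu})\Big(\frac{\,\cdot+\nu'}{N_{j+1}}\Big).
\]
Only indices with $|\nu/N_j-\nu'/N_{j+1}|\le3/N_j$ contribute. For these, Taylor's theorem bounds the derivatives of order $l\le q$ of $p_{j+1,\nu'}-p_{j,\nu}$ at $\nu'/N_{j+1}$ by $CN_j^{l-s}$. The scalar factors have uniformly bounded derivatives up to order $d$. Hence $\|H_{\nu'}\|\le CN_j^{-s}$.

Choose $(d-1)/2<\gamma<s$. By~\eqref{eq:U} and Corollary~\ref{cor:levels},
\[
|\mu(F_{j+1}-F_j)|\le C\,2^{j+1}N_j^{-s}\sum_{\nu'}\|U_{j+1,\nu'}\|\le C^{j+1}M_j^\gamma N_j^{\gamma-s}\,\|U\|.
\]
These bounds are summable because $N_j\ge j!$. Further, $\|F_0\|_k\le C$ and thus $|\mu(F_0)|\le C\|U\|$. Altogether, $|\mu(f)|=\lim_j|\mu(F_j)|\le C\|U\|=C\hat K_S(x_0)^{1/2}$.
\end{proof}

\begin{cor}[Bias of the estimator]\label{cor:bias}
In the setting of Theorem~\ref{thm:band}, let $f_0\in C^s$. For all locations $X_1,\dots,X_n$ and all $\lambda_n>0$,
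\[
|\bar f_n(x)-f_0(x)|\le C\,\|f_0\|_{C^s}\sqrt{\hat K_n(x)},\qquad x\in\X.
\]
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:band} with Lemma~\ref{lem:average} and Jensen's inequality.
\end{proof}

\subsection{Instability at the threshold}

For the converse we place the nodes on a slightly corrugated hypersurface. The interpolant then explains tiny oscillating data by a slope across the hypersurface, and it extrapolates this slope. The Fourier computation in the proof follows the usual smoothing estimate for the Radon transform, cf.~\cite{Natterer}.

\begin{thm}\label{thm:unstable}
Let $d\ge3$, $s=(d-1)/2$, and let $k$ be a regular kernel. For every finite $S\subset\X$,
\[
\sup\big\{\|I_T\colon C^s\to C(\X)\|\colon T\supset S\text{ finite}\big\}=\infty.
\]
\end{thm}

\begin{proof}
Constants may now depend on $k$ and $S$. Take $x_*$ and $h_0,\dots,h_d$ from Definition~\ref{def:regular}. After a linear recombination, $h_0(x_*)=1$ and $h_i(x_*)=0$ for $i\ge1$. The map $(h_1,\dots,h_d)/h_0$ is a Lipschitz diffeomorphism on a small ball around $x_*$, on which $h_0\ge1/2$. After scaling $h_1,\dots,h_d$, its image contains $B=\{z\colon|z|_2\le d\}$. Let $\Theta$ be its inverse, and put
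\[
\Gamma(z)=\frac{k_{\Theta(z)}}{h_0(\Theta(z))}\quad(z\in B),\qquad\Gamma(z)=0\quad(z\notin B).
\]
For an affine function $a(z)=a_0+\sum_{i\ge1}a_iz_i$, the function $h_a=\sum_{i\ge0}a_ih_i$ vanishes on $S$, and $\langle h_a,\Gamma(z)\rangle_k=a(z)$ on $B$.

\emph{The nodes.} For a large integer $r$ let
\[
\omega_r=\frac1r+\sup\big\{\|\Gamma(z)-\Gamma(z')\|_k\colon z,z'\in B,\ |z-z'|_2\le d/r\big\},\qquad\varepsilon=\omega_r\,r^{-s}.
\]
Then $\omega_r\to0$ by continuity, and $\varepsilon\le1/r$ for large $r$. For $l\in\{0,\dots,r-1\}^{d-1}$ take $\upsilon_l$ uniform on $[\frac13,\frac23]^{d-1}$ and a uniform sign $\xi_l$, and put
\[
z_l=(l/r,\,0),\qquad z_l'=\big((l+\upsilon_l)/r,\ \varepsilon\xi_l\big).
\]
Let $Az=Oz+y$, where $O$ is a uniformly distributed orthogonal matrix and $y$ is uniform on the Euclidean unit ball. All these random variables are independent. The points $Az_l$ and $Az_l'$ lie in $B$. Let $T$ consist of $S$ and their images under $\Theta$, and put
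\[
v=r^{1-d}\sum_l\xi_l\big(\Gamma(Az_l')-\Gamma(Az_l)\big).
\]
If $a$ is the last coordinate of $A^{-1}$, then $\langle h_a,v\rangle_k=\varepsilon$.

\emph{The norm of $v$.} Given $A$, the summands are independent. The conditional variance of $v$ is thus at most $r^{1-d}\omega_r^2=\varepsilon^2$. The conditional mean is $\int\Gamma(Oz+y)\,\varpi(dz)$, where $\varpi=\varrho\otimes\frac12(\delta_\varepsilon-\delta_{-\varepsilon})$ and $\varrho\le3^{d-1}$ is a probability density on $\R^{d-1}$. Plancherel's theorem in the variable $y$ gives
\begin{equation}\label{eq:plancherel}
\E\big\|\E(v\mid A)\big\|_k^2\le C\int_{\R^d}\|\hat\Gamma(\zeta)\|_k^2\ \E|\hat\varpi(O^\top\zeta)|^2\,d\zeta.
\end{equation}
For $\zeta=(\zeta',\zeta_d)$ we have $|\hat\varpi(\zeta)|\le\varepsilon|\zeta_d|\,|\hat\varrho(\zeta')|$. The mean of $|\hat\varpi|^2$ over a sphere of radius $t\le1$ is therefore at most $\varepsilon^2$. For $t>1$, parametrize both hemispheres by $\zeta'$. The mean is then at most
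\[
Ct^{1-d}\int_{|\zeta'|_2<t}\varepsilon^2\zeta_d^2\,|\hat\varrho(\zeta')|^2\,\frac t{|\zeta_d|}\,d\zeta'\le C\varepsilon^2t^{3-d}\|\varrho\|_{L^2}^2\le C\varepsilon^2,
\]
as $d\ge3$. Since $\Gamma$ is square integrable, \eqref{eq:plancherel} gives $\E\|v\|_k^2\le C\varepsilon^2$. We fix an outcome with $\|v\|_k\le C\varepsilon$.

\emph{The interpolant.} As $v=I_Tv$, we have $\varepsilon=\langle I_Th_a,v\rangle_k$. Hence $\|I_Th_a\|_k\ge c_1$, where $c_1>0$ does not depend on $r$. The functions $h_a$ range over a bounded subset of a fixed finite-dimensional space. There is thus a constant $C_1$ so that each of them is within distance $c_1/2$ in $\Hk$ of a finite sum $\sum_i\alpha_ik_{x_i}$ with $\sum_i|\alpha_i|\le C_1$. Consequently,
\[
\|I_Th_a\|_k^2=\langle h_a,I_Th_a\rangle_k\le C_1\|I_Th_a\|_\infty+\frac{c_1}2\|I_Th_a\|_k,
\]
and $\|I_Th_a\|_\infty\ge c_1^2/(2C_1)$.

On the other hand, $|h_a|\le C\varepsilon$ on $T$, and the points of $T$ have mutual distances at least $c/r$. By~\eqref{eq:bumps} there is a function $f$ with $I_Tf=I_Th_a$ and $\|f\|_{C^s}\le C\varepsilon r^s=C\omega_r$. Letting $r\to\infty$ proves the assertion.
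\end{proof}

\section{Uniform convergence and consistency}\label{sec:conv}

We now return to random observations. The two theorems of the preceding section decide when the estimator~\eqref{eq:estimator} can be uniformly consistent for all designs.

\subsection{Convergence for every design}

\begin{thm}\label{thm:consistent}
Let $d\ge3$, let $k$ be the staircase kernel, and suppose that $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. If $\E Y^2<\infty$ and $f_0\in C^s$ for some $s>(d-1)/2$, then, for every design measure $P$,
\[
\E\|\hat f_n-f_0\|_{\infty,P}^2\to0.
\]
\end{thm}

\begin{proof}
The noise is handled in the kernel norm, as in~\cite{SZ}. With the positive operator $\Sigma_n=\frac1n\sum_ik_{X_i}\otimes k_{X_i}$ on $\Hk$,
\[
\hat f_n-\bar f_n=(\lambda_n+\Sigma_n)^{-1}\frac1n\sum_{i=1}^n\big(Y_i-f_0(X_i)\big)k_{X_i}.
\]
The summands are independent and centered, so $\E\|\hat f_n-\bar f_n\|_\infty^2\le\kappa^4\,\E Y^2/(n\lambda_n^2)\to0$.

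By Corollary~\ref{cor:bias} it remains to show that $\E\|\hat K_n\|_{\infty,P}\to0$. Given $\varepsilon>0$, cover $\supp P$ by finitely many balls $B$ with $P(B)>0$ and $\|k_x-k_{x'}\|_k^2\le\varepsilon$ for $x,x'\in B\cap\X$. Let $n_B$ be the number of observations in $B$. Equal weights on these observations in~\eqref{eq:Kn} give $\hat K_n\le\varepsilon+n\lambda_n/n_B$ on $B\cap\X$. As $n_B/n\to P(B)$, it follows that $\|\hat K_n\|_{\infty,P}\to0$ almost surely. Dominated convergence applies, since $\hat K_n\le\kappa^2$.
\end{proof}

\begin{rem}
The theorem covers the parameters $\lambda_n=Cn^{-1/5}$ of~\cite{DP}. Neither the kernel nor the parameters depend on $s$ or on $P$.
\end{rem}

\subsection{Divergence at the threshold}

\begin{thm}\label{thm:diverge}
Let $d\ge3$, let $k$ be a regular kernel, and let $\lambda_n\to0$ be deterministic and positive. There are a design measure $P$ with $\supp P=\X$ and a function $f_0\in C^{(d-1)/2}$ so that
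\[
\limsup_{n\to\infty}\E\|\hat f_n-f_0\|_\infty=\infty.
\]
This holds for every square integrable noise, including the case $Y=f_0(X)$.
\end{thm}

\begin{proof}
Consider the linear operators $B_n^P\colon C^{(d-1)/2}\to C(\X)$, $f_0\mapsto\E\bar f_n$. We have $\|\bar f_n\|_\infty\le\kappa^2\|f_0\|_\infty/\lambda_n$. For fixed $n$, the operator $B_n^P$ thus depends continuously on $P$ in total variation. The purely atomic probability measures on $\X$ form a complete metric space for this distance, and the sets
\[
\mathcal O_l=\big\{P\colon\|B_n^P\|>l\text{ for some }n\big\},\qquad l\in\mathbb N,
\]
are open in it.

Suppose that $P$ has finite support $T$, and let $n_z$ count the observations at $z\in T$. Almost surely, for large $n$,
\[
\bar f_n=k(\cdot,T)\big(k(T,T)+\operatorname{diag}(n\lambda_n/n_z)\big)^{-1}f_0(T),
\]
and this tends to $I_Tf_0$. By Lemma~\ref{lem:average} the sequence is bounded by $\max_{S\subset T}\|I_Sf_0\|_\infty$, so $B_n^Pf_0\to I_Tf_0$. Hence $P\in\mathcal O_l$ whenever $\|I_T\|>l$.

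Measures of finite support are dense. By Theorem~\ref{thm:unstable}, an arbitrarily small change of such a measure enlarges its support to a set $T$ with $\|I_T\|>l$. Each $\mathcal O_l$ is therefore dense. The measures that charge a given open ball of $\X$ also form an open dense set. Baire's theorem gives a measure $P$ of full support with $\sup_n\|B_n^P\|=\infty$. The uniform boundedness principle then provides $f_0$ with $\sup_n\|B_n^Pf_0\|_\infty=\infty$. Finally, $\E\|\hat f_n\|_\infty\ge\|\E\hat f_n\|_\infty=\|B_n^Pf_0\|_\infty$.
\end{proof}

\subsection{The exact threshold}

\begin{thm}\label{thm:main}
For $d\ge3$ and $s>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $s>(d-1)/2$.
\item[(ii)] There are a regular kernel and a constant $C$ so that~\eqref{eq:band} holds for all $f\in C^s$, all finite $S\subset\X$ and all $x\in\X$.
\item[(iii)] There are a regular kernel and deterministic parameters $\lambda_n>0$ so that $\E\|\hat f_n-f_0\|_{\infty,P}\to0$ for every law of $(X,Y)$ with $\E Y^2<\infty$ and $f_0\in C^s$.
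\end{enumerate}
\end{thm}

\begin{proof}
If (i) holds, the staircase kernel satisfies (ii) and (iii), by Proposition~\ref{prop:regular} and Theorems~\ref{thm:band} and~\ref{thm:consistent}.

Let $s\le(d-1)/2$, so that $C^{(d-1)/2}\subset C^s$. Theorem~\ref{thm:unstable} excludes (ii), because $\hat K_S\le\kappa^2$. Theorem~\ref{thm:diverge} excludes (iii) if $\lambda_n\to0$. Otherwise take $P=\delta_x$ and $Y=1$. Then $\hat f_n(x)=k(x,x)/(\lambda_n+k(x,x))$ does not tend to $1$.
\end{proof}

\section{Discussion and summary}\label{sec:summary}

Convergence in the kernel norm reaches a full H\"older class only if $s\ge d/2$ (Remark~\ref{rem:contain}). For $d\ge3$, uniform convergence for all designs reaches further, and among regular kernels with deterministic regularization the gain is exactly half a derivative. The error band of the Gaussian field extends over the same range.

Both directions come from hypersurfaces. Nodes near a hypersurface let the kernel accumulate $r^{d-1}$ oscillations of size $r^{-s}$, which produces the factor $r^{(d-1)/2-s}$. Corollary~\ref{cor:levels} shows that no arrangement of nodes produces a larger exponent for the staircase kernel. The degree $q$ is the only one that fits the proof. Proposition~\ref{prop:step} needs $q\le(d-1)/2$, while the Taylor approximation needs $q+1>(d-1)/2$.

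\medskip
The staircase kernel is designed to locate the threshold, and we claim no optimal rate of convergence for it. We do not know whether a translation invariant kernel attains the threshold. The lower bound leaves open the dimensions $d\le2$, kernels that are not regular, and the statistical behavior under data-driven regularization.

\end{document}
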